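\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\aave}{a_{\textup{ave}}}
\newcommand{\xave}{x_{\textup{ave}}}
\newcommand{\qd}{q_{\textup{d}}}
\newcommand{\qp}{q_{\textup{p}}}

\title{Exact gossip consensus on unknown networks:\\ half of the bits are lost in the worst case}
\author{Claude}
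\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how accurately a gossip algorithm can average $N$ vectors of $[0,1]^d$ if, without knowing the size of the network, it must bring all agents in finite time to one and the same state, out of $M$ possible ones. Let $K=M^{1/d}\ge2$. On every connected graph, for the worst inputs and edge selection probabilities, every such algorithm has a mean squared error per coordinate of order at least $\min\{N,K\}/K^2$. This holds even with unlimited messages, unlimited transient memory and shared randomness. For $N\ge K$ the bound is of order $1/K$, against $1/K^2$ for quantizing the true average once. This order is attained by the totally quantized rule of Carli, Fagnani, Frasca and Zampieri with the probabilistic quantizer. The proof rests on a lower bound for the memory needed to average a stream, which is sharp up to a constant number of bits per coordinate.
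\end{abstract}

\section{Introduction}
An average consensus algorithm has two tasks: the agents should end in the same state, and this state should represent the average of their data. With real numbers, the gossip algorithm \cite{Boyd} achieves both in the limit, by letting randomly chosen neighbors average their values. With finitely many levels the two tasks compete. Carli, Fagnani, Frasca and Zampieri \cite{CFFZ} compared three quantized versions of gossip, each with a deterministic and a probabilistic quantizer. The version which preserves the average leaves a small disagreement. The version which reaches exact agreement in finite time lets the average drift.

Their comparison leads to a question about all algorithms. Is the drift a defect of these particular rules, which a better quantizer or a better use of the agents' own information would remove? Or does exact agreement itself have a price? We show that it has a price when the agents do not know how many they are, and we compute it in the worst case over the inputs and the edge selection probabilities. If the common final state has $b$ bits per coordinate, then on large networks the best root mean squared error is of order $2^{-b/2}$. A central unit which rounds the true average achieves $2^{-b}$.

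\subsection*{Related works}
Quantized algorithms which conserve the sum bring every agent within a bounded number of quantization steps of the average \cite{KBS,CFFZ}. With randomized rounding they do so within the spectral time bound of unquantized averaging \cite{Balancing}. They do not make the states equal. Probabilistic quantization without conservation does make them equal, and the common value is an unbiased estimate of the average \cite{Aysal,CFFZ}. Discrete incremental voting \cite{CRS} has the same feature, and its final value is known to concentrate on good expanders \cite{DIV}. Vanishing gains can make the error arbitrarily small \cite{KarMoura}, but the limit is then not confined to a finite set.

Less is known about converse results. Nedi\'c, Olshevsky, Ozdaglar and Tsitsiklis \cite{NOOT} showed that their algorithm, which rounds down, needs $\Omega(\log N)$ bits on time-varying graphs. Their example lets the agents join one at a time, an idea which we use for arbitrary algorithms. The rate--distortion bounds of \cite{SuElGamal,YGK} constrain the communicated bits, which are unlimited here.

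Our proof leads to estimation with finite memory. Leighton and Rivest \cite{LR} proved that the best \emph{time-invariant} machine with $M$ states estimates the bias of a coin with mean squared error of order $1/M$; see also \cite{BOS}. This is the same square-root loss. Their argument uses the stationary law of the machine, however, and the machines which arise from gossip are time-varying. For time-varying machines, Braverman, Garg and Woodruff \cite{BGW} introduced an information-theoretic method which gives logarithmic memory bounds for the coin problem; see also \cite{BGZ}. The memory needed for randomized approximate counting is known up to a constant factor \cite{NY,AHNY}. Such bounds cannot settle our question, which is precisely about a factor of two in the number of bits. From \cite{BGW} we take the idea of adding up the information that the current memory holds about each past input. The additivity of successive squared errors, which we also use, is known as distortion accumulation \cite{YGK}. For deterministic machines we rely on a theorem of Wang \cite{Wang}.

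\subsection*{Statement of contributions}
Our main result is Theorem~\ref{th:main}(a), a lower bound on the worst-case error of \emph{every} gossip algorithm which reaches exact consensus on networks of unknown size. To our knowledge, no bound of this generality beyond the error of a single quantization was known. The constant does not depend on the dimension of the data, so vector quantization does not avoid the loss. The model is described in Section~\ref{sec:problem}.

The core of the proof is in Section~\ref{sec:sequential}. An entropy inequality, applied to inputs which fluctuate on all time scales, shows that averaging a stream of at least $\eps^{-2}$ vectors with mean squared error $\eps^2$ per coordinate takes $2d\log_2(1/\eps)+O(d)$ bits. In Section~\ref{sec:general} we choose the selection probabilities, depending on the algorithm, so that the network behaves as such a streaming machine. We also deduce from \cite{Wang} that a deterministic algorithm with $M\ll N$ has, for some input and some sequence of edges, almost the error of a constant guess.

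Section~\ref{sec:matching} contains the matching upper bounds, which are elementary. They show that on large networks the totally quantized rule of \cite{CFFZ} with the probabilistic quantizer is optimal up to a constant. Hence, as far as worst-case accuracy under exact consensus is concerned, the two design questions of \cite{CFFZ} have definite answers. The quantizer should be randomized, and no use of unquantized information can gain more than a constant factor.

\section{Problem statement}\label{sec:problem}
A \emph{network} is a connected undirected graph $\G=(\V,\E)$, whose $N\ge2$ nodes are labeled by distinct positive integers, together with a probability vector $W$ with a positive entry for each edge. At times $t=0,1,\dots$ edges $e(t)$ are selected independently with law $W$. Agent $i$ has an input $a_i\in[0,1]^d$, and the goal is to estimate $\aave=N^{-1}\sum_i a_i$. We write $\|\cdot\|$ for the Euclidean norm, $\1$ for the vector of ones and $y_+=\max\{y,0\}$. All maps are assumed measurable.

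\subsection{Exact algorithms}
A \emph{gossip algorithm} has a state space $\St$, a finite set $\C\subseteq\St$ of \emph{resting states}, and a random seed $\omega$. The seed is independent of the inputs and the edges, and contains all private and shared randomness. Agent $i$ starts from a state $x_i(0)=\iota_i(a_i,\omega)$. If $e(t)=\{i,j\}$ with $i<j$, then
\begin{equation}\label{eq:update}
\big(x_i(t+1),x_j(t+1)\big)=F\big(x_i(t),x_j(t);\,e(0),\dots,e(t),\,\omega\big),
\end{equation}
and the other states do not change. Two agents in the same resting state stay there:
\begin{equation}\label{eq:rest}
F(z,z;\,\cdot\,)=(z,z)\qquad\text{for all } z\in\C .
\end{equation}
A resting state $z$ represents a value $g(z,\omega)\in[0,1]^d$. The same seed law and the same maps $\iota_i,F,g$ are used on every network. This is the sense in which the network is unknown.

We call the algorithm \emph{exact} if, on every network and for all inputs, almost surely all agents are in a common resting state $z$ after finitely many steps. Its output is then $\alpha=g(z,\omega)$, and its worst-case error on $\G$ is
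\[
J(\G)=\sup_{W}\ \sup_{(a_i)}\ \frac1d\,\Exp\|\alpha-\aave\|^2 .
\]
The only limited resource is the number of resting states. We assume $|\C|\le M$ and put
\[
K=M^{1/d},
\]
so that a resting state has $\log_2K$ bits per coordinate.

The class is deliberately wide, since our main result is a lower bound. The space $\St$ may be infinite, and two agents who meet see each other's whole state. By \eqref{eq:update} they may also use their labels, the time, and all the edges selected so far anywhere in the network.

\subsection{Quantizers and update rules}
We recall two rules from \cite{CFFZ}, which use none of this extra information. The deterministic quantizer is $\qd(y)=\lfloor y+1/2\rfloor$ for $y\ge0$. The probabilistic quantizer $\qp(y)$ equals $\lfloor y\rfloor+1$ with probability $y-\lfloor y\rfloor$, and $\lfloor y\rfloor$ otherwise, with fresh randomness at each use. It has mean $y$, and its variance is at most $1/4$ and at most the distance from $y$ to $\Z$. Vectors are quantized coordinate by coordinate.

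Fix an integer $k\ge1$ and let $\St=[0,k]^d$, $\C=\{0,\dots,k\}^d$, $x_i(0)=ka_i$ and $g(z)=z/k$. Let $\hat x_i(t)$ be the quantized value of $x_i(t)$. When $\{i,j\}$ is selected, agent $i$ applies one of the rules
\begin{align}
x_i(t+1)&=\tfrac12\hat x_i(t)+\tfrac12\hat x_j(t)&&\text{(totally quantized)},\label{eq:total}\\
x_i(t+1)&=\tfrac12 x_i(t)+\tfrac12\hat x_j(t)&&\text{(partially quantized)},\label{eq:partial}
\end{align}
and agent $j$ acts symmetrically. Rule \eqref{eq:total} is exact with either quantizer \cite[Corollaries~4.2 and~4.4]{CFFZ}. Under rule \eqref{eq:partial} with $\qp$, the states converge almost surely to a common point of $\C$, though in general not in finite time \cite[Theorem~5.2]{CFFZ}. For this rule we define $\alpha$ from the limit.

\subsection{Main result}
\begin{theorem}\label{th:main}
Let $\G$ be any connected graph with $N\ge2$ nodes, let $d\ge1$ and $K=M^{1/d}\ge2$.
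\begin{itemize}
\item[(a)] Every exact algorithm with at most $M$ resting states satisfies
\[
J(\G)\ \ge\ 10^{-6}\,\frac{\min\{N,K\}}{K^2}.
\]
\item[(b)] The totally quantized rule with quantizer $\qp$ and $k=\lfloor K\rfloor-1$ has at most $M$ resting states, and satisfies $J(\G)\le 3/(4K)$.
\item[(c)] There is an exact algorithm with at most $M$ resting states, which uses the shared seed and the past edge selections, such that $J(\G)\le 9N/(4K^2)$.
\end{itemize}
\end{theorem}

Thus the least possible value of $J(\G)$ is of order $\min\{N,K\}/K^2$, uniformly in the graph and the dimension. Part (a) is proved in Section~\ref{sec:general}, and parts (b) and (c) in Section~\ref{sec:matching}.

\section{Sequential averaging}\label{sec:sequential}
We first study a problem with no network. A \emph{sequential scheme} with $M$ states reads $a_1,\dots,a_N\in[0,1]^d$ in order. It computes
\[
Z_2=F_2(a_1,a_2,\omega),\qquad Z_m=F_m(Z_{m-1},a_m,\omega)\quad(3\le m\le N),
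\]
where each $Z_m$ takes at most $M$ values and $\omega$ is independent of the inputs. It then returns an estimate $g(Z_N,\omega)\in\R^d$. All the maps may depend on $N$.

\subsection{An entropy inequality}
We denote entropy by $H$, differential entropy by $h$ and mutual information by $I$, with natural logarithms. Besides the chain rule, we need the Gaussian bound \cite{CT}: if $\xi$ is a random vector of $\R^d$, $\hat\xi$ is a function of a random variable $O$, and $\beta>0$, then
\begin{equation}\label{eq:gauss}
h(\xi\mid O)\le\frac d2\ln(2\pi\beta)+\frac{\Exp\|\xi-\hat\xi\|^2}{2\beta}.
\end{equation}

The next lemma concerns a memory which tracks a sum of independent steps. It says that the memory must resolve the sum finely unless it has lost accuracy \emph{recently}. An older loss is discounted by the variance which has arrived since.

\begin{lemma}\label{lem:entropy}
Let $\xi_0,\xi_1,\dots$ be independent random vectors of $\R^d$. Let $\xi_0$ be uniform on a cube centered at the origin, and let $\xi_s$, for $s\ge1$, have independent centered Gaussian coordinates of variance $\sigma_s^2>0$. Let $U_s=f_s(U_{s-1},\xi_s)$ be discrete random variables of finite entropy, with $U_{-1}$ constant. Define
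\[
X_s=\xi_0+\dots+\xi_s,\qquad Y_s=\Exp[X_s\mid U_s],\qquad \ell_s=\Exp\|Y_{s-1}+\xi_s-Y_s\|^2,
\]
with $X_{-1}=Y_{-1}=0$. Then, for all $t\ge0$ and $\theta>0$,
\begin{align}
\Exp\|X_t-Y_t\|^2&=\sum_{s=0}^t\ell_s,\label{eq:accumulate}\\
H(U_t)&\ge h(\xi_0)-\frac d2\ln(2\pi e\theta)-\frac12\sum_{s=0}^t\frac{\ell_s}{\theta+\sum_{r=s+1}^t\sigma_r^2}.\label{eq:entropy}
\end{align}
\end{lemma}

\begin{proof}
Put $\Delta_s=Y_{s-1}+\xi_s-Y_s$. By independence, $\Exp[X_s\mid U_{s-1},\xi_s]=Y_{s-1}+\xi_s$. Since $U_s$ is a function of $(U_{s-1},\xi_s)$, it follows that
\begin{equation}\label{eq:centered}
\Exp[\Delta_s\mid U_s]=0 .
\end{equation}
We have $X_s-Y_s=(X_{s-1}-Y_{s-1})+\Delta_s$. The first term has zero mean given $(U_{s-1},\xi_s)$, and the second is a function of this pair. The two terms are therefore orthogonal, and \eqref{eq:accumulate} follows by induction.

Now fix $t$. For $0\le s\le t+1$ let
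\[
V_s=Y_t-Y_{s-1},\qquad v_s=\Exp\|V_s\|^2,\qquad \tau_s=\theta+\sum_{r=s}^t\sigma_r^2,
\]
where $\sigma_0^2=\Exp\|\xi_0\|^2/d$. In particular $v_{t+1}=0$ and $\tau_{t+1}=\theta$.

Let $s\le t$. The vector $V_{s+1}$ is a function of $U_s$ and $\xi_{s+1},\dots,\xi_t$, and these steps are independent of $(U_s,\Delta_s)$. By \eqref{eq:centered}, $V_{s+1}$ is orthogonal to $\Delta_s$. Since $V_s-\xi_s=V_{s+1}-\Delta_s$, we get
\begin{equation}\label{eq:backward}
\Exp\|V_s-\xi_s\|^2=v_{s+1}+\ell_s .
\end{equation}

We estimate $\xi_s$ by $\kappa V_s$, where $\kappa=\sigma_s^2/\tau_s$. Let $\beta=(1-\kappa)\sigma_s^2=\sigma_s^2\tau_{s+1}/\tau_s$. The identity
\[
\|\xi_s-\kappa V_s\|^2=(1-\kappa)\|\xi_s\|^2+\kappa\|V_s-\xi_s\|^2-\kappa(1-\kappa)\|V_s\|^2
\]
and \eqref{eq:backward} give
\[
\frac{\Exp\|\xi_s-\kappa V_s\|^2}{\beta}=d+\frac{v_{s+1}+\ell_s}{\tau_{s+1}}-\frac{v_s}{\tau_s}.
\]
As $V_s$ is a function of $(U_t,\xi_0,\dots,\xi_{s-1})$, inequality \eqref{eq:gauss} yields
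\begin{align*}
I(U_t;\xi_s\mid\xi_0,\dots,\xi_{s-1})
&=h(\xi_s)-h(\xi_s\mid U_t,\xi_0,\dots,\xi_{s-1})\\
&\ge\Big[h(\xi_s)-\frac d2\ln(2\pi e\sigma_s^2)\Big]+\frac d2\ln\frac{\tau_s}{\tau_{s+1}}
+\frac12\Big(\frac{v_s}{\tau_s}-\frac{v_{s+1}}{\tau_{s+1}}\Big)-\frac{\ell_s}{2\tau_{s+1}} .
\end{align*}
Sum over $s=0,\dots,t$. By the chain rule, the left sides add up to $H(U_t)$. On the right, the square bracket vanishes for $s\ge1$, and the next two terms telescope. Hence
\[
H(U_t)\ge h(\xi_0)-\frac d2\ln(2\pi e\sigma_0^2)+\frac d2\ln\frac{\tau_0}{\theta}+\frac{v_0}{2\tau_0}-\frac12\sum_{s=0}^t\frac{\ell_s}{\tau_{s+1}} .
\]
Since $\tau_0\ge\sigma_0^2$ and $v_0\ge0$, this implies \eqref{eq:entropy}.
\end{proof}

\subsection{A hard input}
We shall average \eqref{eq:entropy} over $t$. With equal variances, each $\ell_s$ would be multiplied by a harmonic sum, and a logarithmic factor would be lost. We therefore insert rare large steps. They are large enough for the variance in a window to grow faster than its length, and rare enough for the mean step size to stay bounded. A second difficulty is that Gaussian steps are unbounded, while the inputs are not. We hold the overflow in a buffer, and charge the entropy of the buffer to the memory.

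\begin{theorem}\label{th:sequential}
For all $N\ge2$, $M\ge1$ and $d\ge1$ there is a probability law $\mu$ on the inputs under which every sequential scheme with $M$ states satisfies
\[
\frac1d\,\Exp\|g(Z_N,\omega)-\aave\|^2\ \ge\ \frac{\min\{N,K\}}{980\,000\,K^2},\qquad K=M^{1/d}.
\]
\end{theorem}

\begin{proof}
Call the left side $D$. The law $\mu$ will not depend on the scheme, so we may condition on $\omega$ and assume that the scheme is deterministic. Suppose first that $N\le5K$.

For $s\ge1$, let $2^{\nu(s)}$ be the largest power of two dividing $s$, and set
\[
\sigma_s^2=3^{\nu(s)},\qquad n_s=\big\lceil(\nu(s)+2)\sigma_s\big\rceil+2 .
\]
Let $T$ be the largest power of two not exceeding $\max\{1,N/70\}$, so that $T>N/140$. Let $n_0=N-\sum_{s=1}^{T-1}n_s$. Take $\xi_0,\xi_1,\dots$ as in Lemma~\ref{lem:entropy}, with $\xi_0$ uniform on $[-n_0,n_0]^d$.

We define buffers $Q_s\in\Z^d$ and vectors $u_s\in[-n_s,n_s]^d$. Let $Q_0=0$ and $u_0=\xi_0$. For $s\ge1$, each coordinate of $Q_s$ is the integer of least modulus within distance $n_s$ of the same coordinate of $Q_{s-1}+\xi_s$, and
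\[
u_s=Q_{s-1}+\xi_s-Q_s .
\]
Split the $N$ inputs into consecutive blocks of lengths $n_0,\dots,n_{T-1}$, and let every input in block $s$ equal $\frac12(\1+u_s/n_s)$. This defines $\mu$. We need three facts:
\begin{itemize}
\item[(i)] $n_0\ge N/2$ and $n_0\ge2$;
\item[(ii)] $\frac1T\sum_{t=0}^{T-1}H(Q_t)\le d\ln6$;
\item[(iii)] $\sum_{t\ge s}\big(\theta+\sum_{r=s+1}^t\sigma_r^2\big)^{-1}\le\theta^{-1}+3$ for all $s\ge0$ and $\theta>0$.
\end{itemize}

\emph{Fact (i).} If $T=1$, then $n_0=N$. Otherwise $N\ge70T$. For $2^j<T$, exactly $T/2^{j+1}$ of the integers $1,\dots,T-1$ have $\nu(s)=j$. With $\gamma=\sqrt3/2$ we obtain
\[
\sum_{s=1}^{T-1}n_s\le T\sum_{j\ge0}\frac{(j+2)3^{j/2}+3}{2^{j+1}}
=T\Big(\frac{\gamma}{2(1-\gamma)^2}+\frac1{1-\gamma}+3\Big)<35\,T\le\frac N2 .
\]

\emph{Fact (ii).} We work with one coordinate and keep the same notation. By construction, $|Q_s|=(\lceil|Q_{s-1}+\xi_s|\rceil-n_s)_+$. Therefore
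\[
|Q_s|\le\big(|Q_{s-1}|+B_s-1\big)_+,\qquad\text{where } B_s=\big(\lceil|\xi_s|\rceil-n_s+1\big)_+ .
\]
The integer $B_s$ is independent of $Q_{s-1}$, and $B_s\le(|\xi_s|-(j+2)\sigma_s)_+$ with $j=\nu(s)$. If $\zeta$ is a standard Gaussian variable, with density $\phi$, and $c\ge0$, then
\[
\Exp(|\zeta|-c)_+^2=2\int_0^\infty y^2\phi(y+c)\,dy\le e^{-c^2/2}.
\]
Hence $\Exp B_s\le\Exp B_s^2\le3^je^{-(j+2)^2/2}\le e^{-2}<1/3$, and
\[
\Exp Q_s^2\le\Exp\big(|Q_{s-1}|+B_s-1\big)^2\le\Exp Q_{s-1}^2-\tfrac43\Exp|Q_{s-1}|+\tfrac43 .
\]
Summing over $s=1,\dots,T$ gives $\sum_{t=0}^{T-1}\Exp|Q_t|\le T$. Gibbs' inequality, applied with the probability law $2^{-|n|}/3$ on $\Z$, gives $H(Q_t)\le\ln3+\Exp|Q_t|\ln2$. Averaging over $t$ and adding over the $d$ coordinates proves (ii).

\emph{Fact (iii).} The term $t=s$ equals $\theta^{-1}$. If $2^j\le t-s<2^{j+1}$, one of the integers $s+1,\dots,t$ is a multiple of $2^j$, so the term is at most $3^{-j}$. There are $2^j$ such values of $t$, and $\sum_{j\ge0}(2/3)^j=3$.

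\medskip
Let now $U_s=(Z_{n_0+\dots+n_s},Q_s)$ for $0\le s<T$. This pair is a function of $(U_{s-1},\xi_s)$, so Lemma~\ref{lem:entropy} applies for $t<T$. Put $L=\sum_{s<T}\ell_s$. We have $H(U_t)\le d\ln K+H(Q_t)$, and $h(\xi_0)=d\ln(2n_0)\ge d\ln N$ by (i). Averaging \eqref{eq:entropy} over $t=0,\dots,T-1$ and using (ii) and (iii), we find
\[
d\ln(6K)\ \ge\ d\ln N-\frac d2\ln(2\pi e\theta)-\frac{(\theta^{-1}+3)L}{2T}.
\]
Choose $\theta=N^2/(72\pi e^2K^2)$. The first two terms on the right then add up to $d\ln(6K)+d/2$. Since $72\pi e^2<1672$,
\begin{equation}\label{eq:Llower}
L\ \ge\ \frac{dT}{3+1672\,K^2/N^2}.
\end{equation}

On the other hand,
\[
X_{T-1}=\sum_{s<T}u_s+Q_{T-1}=2N\aave-N\1+Q_{T-1}.
\]
Replacing $\aave$ by $g(Z_N)$ gives an estimate of $X_{T-1}$ which is a function of $U_{T-1}$, and whose mean squared error is $4N^2dD$. The conditional mean $Y_{T-1}$ is at least as good, so $L\le4N^2dD$ by \eqref{eq:accumulate}. Together with \eqref{eq:Llower}, $T>N/140$ and $N\le5K$, this gives
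\begin{equation}\label{eq:smallN}
D\ \ge\ \frac{N}{560\,(3N^2+1672K^2)}\ \ge\ \frac{N}{980\,000\,K^2}.
\end{equation}

Finally, let $N>5K$. Put $n=\lfloor5K\rfloor\ge4K$ and $p=\lfloor N/n\rfloor$, so that $pn\ge N/2$. Draw $n$ inputs from the law just constructed, repeat each of them $p$ times, and complete the sequence with zeros. After its estimate is multiplied by $N/(pn)\le2$, the given scheme becomes a sequential scheme for the $n$ inputs, with error at most $4D$. By \eqref{eq:smallN}, $4D\ge n/(980\,000K^2)\ge4/(980\,000K)$.
\end{proof}

\begin{corollary}\label{cor:stream}
Let $0<\eps\le1$ and $N\ge\max\{2,\eps^{-2}\}$. Consider sequential schemes whose mean squared error per coordinate is at most $\eps^2$ for all inputs. The least number of bits $\log_2M$ of such a scheme is $2d\log_2(1/\eps)+O(d)$, with an absolute implied constant.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:sequential}, either $K>N\ge\eps^{-2}$ or $K\ge10^{-6}\eps^{-2}$. Conversely, let $k=\lceil\eps^{-2}\rceil$, $Z_0=0$ and
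\[
Z_m=\qp\Big(Z_{m-1}+\frac{ka_m-Z_{m-1}}{m}\Big)\in\{0,\dots,k\}^d .
\]
The rounding errors are centered and orthogonal. The $m$-th one has variance at most $k/m$ per coordinate, and enters $Z_N-k\aave$ with weight $m/N$. Hence $Z_N/k$ has mean squared error at most $k^{-2}\sum_{m\le N}km/N^2\le1/k$ per coordinate.
\end{proof}

\section{Arbitrary exact algorithms}\label{sec:general}
We now return to networks. Enumerate the nodes of $\G$ so that, for every $m$, the first $m$ of them induce a connected subgraph $\G_m$. To lighten the notation, we call them $1,\dots,N$. As long as only edges of $\G_m$ are selected, the first $m$ agents cannot tell that there are others. An exact algorithm must then bring them to a common resting state, which is all that remains of their inputs.

\subsection{Deterministic algorithms}
An algorithm is \emph{deterministic} if it does not use the seed. We need the following result of Wang \cite[Corollary~4.8, binary alphabet]{Wang}. Consider a deterministic, possibly time-varying, machine which reads $n$ bits in order and has at most $w$ states after each bit. If it always returns the number of ones within an additive error $\Delta\le n/2$, then $\Delta\ge n/2-\sqrt{nw/2}$.

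\begin{proposition}\label{prop:det}
Let $d=1$ and $M\ge2$. For every deterministic exact algorithm with at most $M$ resting states, and every connected graph with $N\ge2$ nodes, there are inputs in $\{0,1\}$ and a finite sequence of edges after which the agents are in a common resting state and
\[
|\alpha-\aave|\ge\frac12-\sqrt{\frac{M}{2N}} .
\]
\end{proposition}

\begin{proof}
We build one sequence of edges, in stages $m=2,\dots,N$. At the start of stage $m$ the sequence lies in $\G_m$, and it has positive probability under uniform selection on $\G_m$. By exactness, for each binary input some finite continuation in $\G_m$ brings the agents $1,\dots,m$ to a common resting state. We append such continuations for the $2^m$ inputs in turn. By \eqref{eq:rest}, at the end of the stage these agents share a resting state $Z_m$, whatever the binary input. For $m\ge3$, the state $Z_m$ is a function of $Z_{m-1}$ and $a_m$. We have thus obtained a machine with at most $M$ states after each bit, and Wang's bound applies to its output $N g(Z_N)$.
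\end{proof}

\subsection{Randomized algorithms}
For a general algorithm, the agents can be made to enter one at a time by independent edge selections with a fixed law.

\begin{lemma}\label{lem:reduction}
Consider an exact algorithm with at most $M$ resting states, a connected graph $\G$, a law $\mu$ on the inputs, and $\delta>0$. There are selection probabilities $W$ and a sequential scheme with states in $\C$, defined on the same probability space as the gossip process, for which the following holds with probability at least $1-\delta$. For each $m=2,\dots,N$, the agents $1,\dots,m$ reach the common resting state $Z_m$ before any other agent is selected. In particular, $\alpha=g(Z_N,\omega)$ on this event.
\end{lemma}

\begin{proof}
Say that an edge has \emph{level} $m$ if its later endpoint in the enumeration is $m$. We give each edge of level $m$ an independent Poisson clock of rate $r_m>0$. The successive edges which ring are independent, with a law $W$ proportional to the rates. We shall also choose times $0=t_1<t_2<\dots<t_N$. The \emph{delayed process} is obtained by ignoring, for each $m$, the rings of level $m$ up to time $t_{m-1}$. Until time $t_m$ it uses only edges of $\G_m$.

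Let $\eta=\delta/(2N)$. Suppose that the rates and times of index less than $m$ have been chosen, and take $r_m>0$ with $Nr_mt_{m-1}\le\eta$. Consider the delayed process on $\G_m$ alone. It has the law of the ordinary process on $\G_m$, conditioned on the absence of ignored rings. This event has positive probability, and is independent of the inputs and the seed. By exactness, the delayed process on $\G_m$ almost surely reaches a common resting state. We choose $t_m>t_{m-1}$ so that, with inputs drawn from $\mu$, it has done so by time $t_m$ with probability at least $1-\eta$.

The randomness of the sequential scheme consists of $\omega$ and all the clocks. It is independent of the inputs, and it determines the delayed sequence of edges, hence all the arguments of $F$ in \eqref{eq:update} except the two states. For $m\ge3$, the scheme places the agents $1,\dots,m-1$ in the state $Z_{m-1}$, and agent $m$ in its initial state. For $m=2$, it places both agents in their initial states. It then performs the exchanges of the delayed process in the interval $(t_{m-1},t_m]$. If the $m$ agents end in a common resting state, this state is $Z_m$. Otherwise $Z_m$ is a fixed element of $\C$.

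There are fewer than $N$ edges of each level, so some ring is ignored with probability at most $N\eta$. The probability that, for some $m$, the first $m$ agents of the delayed process are not in a common resting state at time $t_m$ is also at most $N\eta$. Outside these two events, the ordinary process is the delayed one, and by induction on $m$ the scheme reproduces it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Apply Lemma~\ref{lem:reduction} with the law $\mu$ of Theorem~\ref{th:sequential}. Squared errors per coordinate lie in $[0,1]$. Hence, for the resulting $W$ and for inputs drawn from $\mu$,
\[
\frac1d\,\Exp\|\alpha-\aave\|^2\ \ge\ \frac{\min\{N,K\}}{980\,000\,K^2}-\delta .
\]
The left side is at most $J(\G)$, and $\delta$ is arbitrary.
\end{proof}

\begin{remark}[Agents which start late]\label{rem:late}
The rates $r_m$ were taken small only to make the delays likely. The same proof therefore gives the lower bound when all edges have the same rate, but the agents are switched on at suitably spaced times.
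\end{remark}

The lemma also shows how large the drift observed in \cite[Remark~4.1]{CFFZ} for the deterministic quantizer can become.

\begin{example}\label{ex:qd}
Consider rule \eqref{eq:total} with $\qd$, $d=1$ and $N\ge k+2$. Give input $0$ to the first $N-k$ agents, and input $1$ to the others. An exchange replaces both $\hat x_i$ and $\hat x_j$ by $\lceil(\hat x_i+\hat x_j)/2\rceil$. So, if the quantized values in a group are all at least $z$ and one of them exceeds $z$, exchanges within the group keep this true. On the event of Lemma~\ref{lem:reduction}, each of the last $k$ agents thus raises the common state by at least one, until it equals $k$. Hence, on any connected graph and for a suitable $W$, the output is $\alpha=1$ with probability at least $1-\delta$, while $\aave=k/N$.
\end{example}

\section{Matching algorithms}\label{sec:matching}
\subsection{Totally and partially quantized updates}
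Under both rules with quantizer $\qp$, the average $\xave(t)$ of the states is a bounded martingale, with limit $k\alpha$. We compensate its variance by a measure of disagreement, as Frasca and Hendrickx \cite{FH} did for linear random averaging. Here the measure is a version of Gini's mean difference.

\begin{proposition}\label{prop:upper}
For the rules \eqref{eq:total} and \eqref{eq:partial} with quantizer $\qp$, on every network and for all inputs, $\frac1d\Exp\|\alpha-\aave\|^2\le1/(4k)$.
\end{proposition}

\begin{proof}
It suffices to treat $d=1$. For $l=1,\dots,k$, let $\chi_l(y)=\min\{1,(y-l+1)_+\}$ and $p_l=N^{-1}\sum_i\chi_l(x_i)$. Then $1\ge p_1\ge\dots\ge p_k\ge0$ and $\sum_lp_l=\xave$. We claim that
\[
\Phi(p)=\Big(\sum_lp_l\Big)^2+\sum_lp_l(1-p_l)=\sum_lp_l+\sum_{l\ne l'}p_lp_{l'}
\]
is a supermartingale. Condition on the past and on the selected edge $\{i,j\}$, and mark updated quantities by a prime. Both rules read
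\[
x_i'=\rho x_i+(\tfrac12-\rho)\hat x_i+\tfrac12\hat x_j,\qquad\text{with }\rho=0\text{ or }\rho=\tfrac12 .
\]
Define $\tilde p_l$ as $p_l$, but with $\rho\chi_l(x_n)+(1-\rho)\chi_l(\hat x_n)$ in place of $\chi_l(x_n)$ for $n=i,j$. We have $\Exp\tilde p_l=p_l$. Moreover, $\chi_l(\hat x_n)$ is random for at most one $l$, so the $\tilde p_l$ are independent. The second expression of $\Phi$ then gives $\Exp\Phi(\tilde p)=\Phi(p)$.

For $m=0,\dots,k$, the function $\sum_{l>m}\chi_l(y)=(y-m)_+$ is convex on $[0,k]$, and it is linear for $m=0$. By Jensen's inequality, $\sum_{l>m}p'_l\le\sum_{l>m}\tilde p_l$, with equality for $m=0$. The sequence $p_l'+\tilde p_l$ is nonincreasing, so summation by parts gives $\sum_l(p_l'-\tilde p_l)(p_l'+\tilde p_l)\ge0$. By the first expression of $\Phi$, this means $\Phi(p')\le\Phi(\tilde p)$, and the claim follows.

Consequently $\Exp\xave(t)^2\le\xave(0)^2+k/4$ for all $t$. Letting $t\to\infty$ shows that the variance of $k\alpha$ is at most $k/4$.
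\end{proof}

For these two rules, an error of this order does not require unbalanced selection probabilities. The next statement also covers rule \eqref{eq:partial}, to which Theorem~\ref{th:main}(a) does not apply.

\begin{proposition}\label{prop:ring}
Let $d=1$ and let $\G$ be a ring with $N\ge8k$ nodes, $N$ a multiple of $4$. Give input $1$ to $N/2$ consecutive agents, and input $0$ to the others. For every $W$, both rules with quantizer $\qp$ satisfy $\Exp(\alpha-\aave)^2\ge1/(128k)$.
\end{proposition}

\begin{proof}
Let $\Exp_t$ denote expectation given the past and the edge $e(t)=\{i,j\}$. Let $b_t=|x_i(t)-x_j(t)|$, and let $w_t$ be the sum of the conditional variances of $\hat x_i(t)$ and $\hat x_j(t)$. The increment of the martingale $N\xave$ has conditional variance $w_t$ under \eqref{eq:total}, and $w_t/4$ under \eqref{eq:partial}. Hence
\begin{equation}\label{eq:ringvar}
N^2k^2\,\Exp(\alpha-\aave)^2\ge\frac14\sum_t\Exp w_t .
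\end{equation}
Since $\hat x_i-\hat x_j$ is an integer,
\[
b_t\le\Exp_t|\hat x_i-\hat x_j|\le\Exp_t(\hat x_i-\hat x_j)^2=b_t^2+w_t .
\]
Under both rules, $\Psi(t)=\sum_n(x_n(t)-k/2)^2$ satisfies $\Exp_t\Psi(t+1)-\Psi(t)\le(w_t-b_t^2)/2$. As $\Psi\ge0$ and $\Psi(0)=Nk^2/4$, it follows that
\begin{equation}\label{eq:ringflow}
\sum_t\Exp b_t\le2\sum_t\Exp w_t+\frac{Nk^2}{2}.
\end{equation}

Number the agents along the ring, starting with those of input $1$. For $1\le n\le N/2$, put $\varphi_n=\min\{n,N/2+1-n\}-1/2$ and $\varphi_{n+N/2}=-\varphi_n$. The values of $\varphi$ at neighbors differ by at most one. The sum $\sum_n\varphi_nx_n(t)$ is bounded, starts from $kN^2/16$ and tends to $0$ almost surely. Its conditional mean increment is $-\frac12(\varphi_i-\varphi_j)(x_i-x_j)\ge-b_t/2$. Thus $\sum_t\Exp b_t\ge kN^2/8$. By \eqref{eq:ringflow} and $N\ge8k$, we get $\sum_t\Exp w_t\ge kN^2/32$, and \eqref{eq:ringvar} concludes the proof.
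\end{proof}

\subsection{Small networks}
The following algorithm is not meant to be practical. It shows that the lower bound cannot be improved for $N<K$ within the class of Section~\ref{sec:problem}.

\begin{proposition}\label{prop:small}
For every $k\ge1$ there is an exact algorithm with $(k+1)^d$ resting states, using the shared seed and the past edge selections, such that $J(\G)\le(N-1)/(4k^2)$ on every connected graph with $N\ge2$ nodes.
\end{proposition}

\begin{proof}
Call \emph{cluster} any set of agents which is, at some time, a connected component of the graph of the edges selected so far. Besides the singletons there are eventually $N-1$ clusters, each formed as the union of two children. We attach values to the clusters by $y(\{i\})=ka_i$ and, for children $A$ and $B$,
\[
y(A\cup B)=\qp\left(\frac{|A|\,y(A)+|B|\,y(B)}{|A|+|B|}\right).
\]
This rounding uses a part of the seed reserved for the set $A\cup B$, so all agents who compute it obtain the same result.

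Each agent stores a list of values of disjoint clusters, initially that of its own singleton. Two agents who meet pool their lists and discard the clusters strictly contained in others. They then replace two children by their parent as long as this is possible, and both keep the resulting list. Which clusters appear in a list depends only on the past edges, so their names need not be stored. A list whose entries all equal the same $z\in\{0,\dots,k\}^d$ is encoded by the resting state $z$. Condition \eqref{eq:rest} holds because $\qp(z)=z$.

Almost surely, every list eventually covers $\V$, and it then reduces to $y(\V)$. The algorithm is thus exact, with $\alpha=y(\V)/k$. Given the edges, $y(\V)-k\aave$ is a sum of $N-1$ centered and orthogonal rounding errors, with weights at most one. Each has variance at most $1/4$ per coordinate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b) and (c)]
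For $K\ge2$ and $k=\lfloor K\rfloor-1$, we have $(k+1)^d\le M$ and $k\ge K/3$. It remains to apply Propositions~\ref{prop:upper} and~\ref{prop:small}.
\end{proof}

\section{Discussion}
The conflict between agreement and accuracy found in \cite{CFFZ} belongs to the problem, and is not caused by the rules studied there. A group of agents which may be the whole network has to come to rest, and in doing so it forgets everything but one symbol. Our lower bound measures how this repeated forgetting accumulates. Table~\ref{tab:summary} compares the resulting errors for scalar data on large networks. We close by commenting on the assumptions.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Algorithm & Equal states & Worst-case squared error, $N\to\infty$\\
\hline
Any exact algorithm & in finite time & $\Omega(1/k)$\\
Totally quantized, $\qp$ & in finite time & $\Theta(1/k)$\\
Partially quantized, $\qp$ & in the limit & $\Theta(1/k)$\\
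Totally quantized, $\qd$ & in finite time & tends to $1$\\
Sum-preserving gossip \cite{KBS} & not in general & $O(1/k^2)$ at each agent\\
\hline
\end{tabular}
\caption{Mean squared error for inputs in $[0,1]$ and $k+1$ levels, in the worst case over inputs and networks.}
\label{tab:summary}
\end{table}

\subsection{The notion of consensus}
Theorem~\ref{th:main} concerns agreement of the \emph{states}, which is the notion used in \cite{CFFZ}. If the agents only have to agree on a function of their states, interval consensus \cite{BTV} locates the average within a bounded number of quantization steps. Its agents keep different states, and the configuration as a whole remembers the sum. It is also essential that the size of the network is unknown. An agent which knew $N$ could wait until it had collected all the inputs, and then round once. An upper bound on $N$ does not help, since the proof uses exactness only on subgraphs of $\G$.

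\subsection{Selection probabilities}
The probabilities of Lemma~\ref{lem:reduction} depend on the algorithm and may be extremely unbalanced. We make no claim about arbitrary algorithms when the edges are selected uniformly and all agents start together. In that case we have proved an error of order $1/k$ only for the two rules of Proposition~\ref{prop:ring}, on rings. It would be interesting to know which limits on transient memory, or on convergence time, force the same loss under uniform selection.

\subsection{Constants and small networks}
We have not tried to optimize the constant $10^{-6}$. Its best value, and the gain that vector quantization can bring within this constant factor, remain open. For $N$ much smaller than $K$, our matching algorithm relies on knowledge of all past edge selections. We have not shown that the order $N/K^2$ can be reached with local information only.

\end{document}
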